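# One-Bit Contextual Linear Bandits: Logarithm-Free Regret for Random Contexts, and Near-Optimal Regret for Arbitrary Contexts at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a memoryless distributed contextual linear bandit, each agent sees a $d$-dimensional context, plays once, reports to a central learner and leaves. Hanna, Yang and Fragouli showed that one bit per agent gives regret $O(d\sqrt{T\log T})$ over $T$ rounds if the context distribution is known. For an unknown distribution they use about $5d$ bits and a diversity assumption. We give two polynomial-time algorithms that use one bit per agent and need neither knowledge of the distribution nor diversity. For i.i.d. contexts, the first has expected regret $O(d\sqrt T)$ once $T\ge d^{10}$. This matches, up to an absolute constant, the lower bound for a learner that sees everything. The second needs no distribution at all: for every context sequence fixed in advance and every horizon, its expected regret is $O(d\sqrt T\log^{5/2}T)$.

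## I. Introduction

Contextual linear bandits model repeated decisions in which the available actions change from one user to the next. Standard algorithms regress rewards on the features of the actions played. When those features are seen only by a remote device, sending them dominates the communication cost.

Hanna, Yang and Fragouli [1] formalized this problem with transient agents, a constrained uplink and a free downlink. If the context distribution is known, their Theorem 1 attains regret $O(d\sqrt{T\log T})$ with one bit per agent. If it is unknown, their Theorem 2 uses about $5d$ bits and assumes that the Gram matrix of greedy actions grows linearly in every direction. For that case they report a conjectured lower bound of $\Omega(d)$ bits.

We study the following question: *how much regret is lost by allowing each agent a single bit, when nothing is known about the contexts?*

Our contributions are as follows.

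**1.** For i.i.d. contexts and long horizons, only a constant factor is lost. Algorithm 1 has expected regret $O(d\sqrt T+d^{5.5}\log^8T)$ for every unknown distribution. For $T\ge d^{10}$ the minimax regret is therefore $\Theta(d\sqrt T)$, with no logarithmic factor.

**2.** Up to logarithms, neither a distribution nor a long horizon is needed. Algorithm 2 has expected regret $O(d\sqrt T\log^{5/2}T)$ for every sequence of contexts fixed in advance and all $d,T$, with no additive term.

| Result | Contexts | Bits per agent | Regret |
|---|---|---|---|
| [1, Thm. 1] | i.i.d., known | $1$ | $O(d\sqrt{T\log T})$ w.h.p. |
| [1, Thm. 2] | i.i.d., unknown, diverse | $\approx5d$ | $O(d\sqrt{T\log T})$ w.h.p. |
| [2] | i.i.d., unknown | unlimited | $O(d\sqrt{T\log T})$ w.h.p. |
| Theorem 1, $T\ge d^{10}$ | i.i.d., unknown | $1$ | $O(d\sqrt T)$ expected, or $O(d\sqrt{T\log T})$ w.h.p. |
| Theorem 2, all $T$ | any fixed sequence | $1$ | $O(d\sqrt T\log^{5/2}T)$ expected |

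**Related Work and Distinction.** The reduction of [1] was extended to unknown distributions in [2], where the learner observes the contexts. Linear bandits with few bits are studied in [3], [4] for a fixed, known action set. The protocols of [5], [6] rely on agents that remember many rounds.

Locally private contextual bandits are closely related, since pure locally private protocols can be compressed to one bit using public randomness [7]. For i.i.d. contexts, [8], [9] obtain $\sqrt T$ regret with a larger dependence on $d$; the bound in [9] is $\tilde O(\sqrt{d^5T})$ at constant privacy level. Without communication constraints, Wang [10] and Gopalan [11] recently proved $O(d\sqrt T)$ bounds for linear bandits on general compact action sets, the latter by randomized sampling.

Several of our ingredients are borrowed. Playing greedily for a perturbed parameter is the principle of Thompson sampling [12] and of perturbed-leader methods [13]. Updating a Gaussian precision matrix with estimated Hessians comes from bandit convex optimization [14], [15]. Layering estimates to preserve independence goes back to Auer [16]. We also use a determinant argument in the style of Khachiyan [17], Gaussian sign measurements [18], parallel sums of matrices [19], and symmetrization [20]. What we add is a way to balance exploration against estimation error without seeing any feature vector, and a correction by each agent for the geometry that the learner has too few bits to learn.

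**Paper organization.** Section II sets up the problem. Section III treats i.i.d. contexts and Section IV arbitrary contexts. Complete proofs are in the appendices.

## II. Notation and Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_V^2=v^\top Vv$. The positive part of a number or symmetric matrix $M$ is $M_+$. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^d$. Throughout,
$$\lambda=2^{-16},\qquad \ell=C_0\log T,$$
where $C_0$ is a sufficiently large absolute constant. The absolute constants $c,C$ may change between lines and do not depend on $C_0$.

**Contextual Linear Bandits.** The context at time $t\le T$, where $T\ge2$ is known, is a nonempty compact set $A_t\subset\mathbb R^d$ of feature vectors. An action $x_t\in A_t$ yields a reward $r_t$ whose mean, given everything generated before it, is $\langle x_t,\theta_\star\rangle$. Let $F_A(\theta)=\max_{x\in A}\langle x,\theta\rangle$, and let $x_A(\theta)$ be a measurable maximizer. The *gap* of $x\in A$ is $F_A(\theta_\star)-\langle x,\theta_\star\rangle$. The regret $R_T$ is the sum of the gaps of $x_1,\dots,x_T$.

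**Assumption 1.** $\|x\|\le1$ for all $x\in A_t$, $\|\theta_\star\|\le1$, and $r_t\in[-1,1]$.

This is Assumption 1 of [1], except that negative rewards are allowed. Since $R_T\le2T$, our proofs may assume that $T\ge d^2$ and that $T$ exceeds any given absolute constant.

**Memoryless Distributed Contextual Linear Bandits.** At time $t$ the learner sends a message to a new agent. The agent observes $A_t$, plays $x_t$, observes $r_t$ and returns one bit. The learner sees nothing else. In running times we count real arithmetic, standard matrix operations, random draws and evaluations of $x_A(\cdot)$.

**Goal.** We aim to match the following standard bound, which holds even with unlimited communication and a single known context (App. A):
$$\sup_{\text{instances}}\mathbb E R_T\ge d\sqrt T/8\qquad(T\ge d^2).\tag{1}$$

**Stochastic Quantizer (SQ).** For $z\in[a,b]$, the random variable $\mathrm{SQ}^{[a,b]}(z)$ takes values in $\{a,b\}$ and has mean $z$. Sending it costs one bit.

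**Gaussian Perturbations.** Given a center $\vartheta\in\mathbb R^d$ and a precision matrix $W\succ0$, let $x=x_A(\vartheta+W^{-1/2}g)$ and define
$$H_A(\vartheta,W)=W^{1/2}\,\mathbb E[gx^\top],\qquad w_A(\vartheta,W)=\operatorname{tr}(W^{-1}H_A)=\mathbb E\langle x,W^{-1/2}g\rangle .$$
By Gaussian integration by parts, $H_A$ is the Hessian of the convex function $\vartheta\mapsto\mathbb EF_A(\vartheta+W^{-1/2}g)$. Together with $\|x\|\le1$, this gives
$$H_A\succeq0,\qquad \|W^{-1/2}H_A\|\le1,\qquad W^{-1/2}H_AW^{-1/2}=\mathbb E\big[(gg^\top-I)F_A(\vartheta+W^{-1/2}g)\big].\tag{2}$$
We measure the quality of a center by its *risk*
$$\rho_A(\vartheta)=\Gamma_A(2(\vartheta-\theta_\star)),\qquad \Gamma_A(u)=F_A(\theta_\star+u)+F_A(\theta_\star-u)-2F_A(\theta_\star).$$
The function $\Gamma_A$ is convex, even and $2$-Lipschitz, and $\Gamma_A(0)=0$. In particular $\rho_A(0)\le4$. Lemma 1 in App. A shows that $x$ has expected gap at most $\rho_A+2w_A$.

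## III. Contextual Linear Bandits with Unknown Context Distribution

In this section each $A_t$ is drawn from one unknown distribution, independently of the past.

**Main Idea.** Fix $\vartheta$, and let $H(V)$ and $w(V)$ be the averages of $H_A(\vartheta,V)$ and $w_A(\vartheta,V)$ over $A$. If the agent plays $x=x_A(\vartheta+V^{-1/2}g)$, then for any $\theta$,
$$\mathbb E\big[V^{1/2}g\,(r-\langle x,\theta\rangle)\big]=H(V)(\theta_\star-\theta).\tag{3}$$
The learner knows $g$, so the agent only has to quantize a scalar.

Suppose that $V\approx\lambda I+\beta H(V)$. Taking a trace gives $w(V)\lesssim d/\beta$. Also, (3) turns $O(\beta^2)$ bits into an estimate whose error behaves like a small multiple of the perturbation $V^{-1/2}g$. Convexity then bounds the risk of that estimate by the cost of the perturbation, without a union bound over actions.

**Example 1.** Let $d=1$ and $\vartheta=0$. Let $A=\{-1,1\}$ with probability $p$ and $A=\{0\}$ otherwise. Then $H(V)=p\sqrt{2V/\pi}$. For $\beta p\gg1$, the balance above gives $V\approx2\beta^2p^2/\pi$ and $w(V)\approx1/\beta$. Rarer contexts receive larger perturbations at the same average cost.

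**Algorithm Operation.** Each phase learns $V$ and then updates the center. The parameter $s$ sets the confidence level, and $C_1$ is a large absolute constant.

**Algorithm 1.** Set $\vartheta=0$ and $J=\lceil d\ell\rceil$. For each $k=0,1,\dots$ with $s4^k\le T$, run the following phase with $\beta=2^k$ and $N=\lceil C_1\beta d^{3.5}\ell^{5.5}\rceil$. The learner draws a fresh $g$ in every round.

1. *Design.* Set $V_1=\lambda I$. For $j=1,\dots,J$:
   - In each of $N$ rounds, send $\vartheta$ and $u=V_j^{-1/2}g$. The agent plays $x_A(\vartheta)$ and returns $y=\mathrm{SQ}^{[0,2\|u\|]}\big(F_A(\vartheta+u)-\langle x_A(\vartheta),\vartheta+u\rangle\big)$.
   - Let $\hat K_j$ be the positive part of the average of $\beta y(gg^\top-I)\mathbf 1\{\|g\|^2\le d\ell\}$. Set
   $$\alpha_j=\frac1{4d+\operatorname{tr}\hat K_j},\qquad V_{j+1}=(1-\alpha_j)V_j+\alpha_j\big(\lambda I+V_j^{1/2}\hat K_jV_j^{1/2}\big).$$
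2. *Selection.* Choose $\tau\in\{1,\dots,J\}$ maximizing $\sum_{j\le\tau}(\alpha_j-\frac1{8d})$, and set $V=V_\tau$. For $j<\tau$, set $\pi_j=\prod_{j<i<\tau}(1-\alpha_i)$ and $q_j=\alpha_j\sqrt{\pi_j}$.
3. *Estimation.* Set $\theta=0$. For $i=0,\dots,k$:
   - For each $j<\tau$, in each of $\lceil q_js4^i\rceil$ rounds, send $\theta$ and $\vartheta+V_j^{-1/2}g$. The agent plays $x=x_A(\vartheta+V_j^{-1/2}g)$ and returns $y=\mathrm{SQ}^{[-2,2]}(r-\langle x,\theta\rangle)$. Let $h_j$ be the average of $V_j^{1/2}gy$.
   - Set $\theta^+=\theta+V^{-1}\big(\beta\sum_{j<\tau}\alpha_j\pi_jh_j-\lambda\theta\big)$. Replace $\theta$ by the $\|\cdot\|_V$-projection of $\theta^+$ onto the Euclidean unit ball.
4. Replace $\vartheta$ by the last, unprojected, $\theta^+$.

After the last phase the agents play $x_A(\vartheta)$. The algorithm stops at time $T$.

**Theorem 1.** *Algorithm 1 uses one bit per agent. Suppose that Assumption 1 holds and the contexts are i.i.d.*

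*(a) With $s=2^{16}$, it satisfies $\mathbb ER_T=O(d\sqrt T+d^{5.5}\log^8T)$.*

*(b) With $s=2^{16}\ell$, it satisfies $R_T=O(d\sqrt{T\log T}+d^{5.5}\log^8T)$ with probability at least $1-1/T$.*

**Proof outline.** The design messages are nonnegative with small mean, so they have small variance. The design therefore takes a number of rounds linear in $\beta$. A determinant argument shows that $V$ is balanced against a mixture of perturbations of cost $O(d/\beta)$. The estimation error is dominated by a Gaussian in convex order, which gives $\rho_{k+1}\le\rho_k/4+O(d/\beta)$ for the risks of successive centers. The phase regrets then form a geometric sum. See App. B. $\square$

**Downlink Communication and Complexity.** An agent receives two vectors and a flag, and evaluates $x_A$ at most twice. The learner performs only matrix operations and projections onto a ball.

## IV. Contextual Linear Bandits with Arbitrary Contexts

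Now let $A_1,\dots,A_T$ be any sequence chosen before play. By conditioning, this covers every random sequence that is independent of the interaction.

**Main Idea.** When $T$ is close to $d^2$, the learner has about one bit per entry of $V$. We therefore ask each agent to report only a normalized matrix of Frobenius norm at most $d^{-1/2}$. The agent enforces this cap by replacing $V$ with its own precision $W\succeq V$.

The agent then needs an estimate with noise of order $W^{-1/2}$, although the learner does not know $W$. For this purpose the learner keeps estimates $\theta_\mu$ at $O(\log T)$ regularization levels $\mu$. A larger $\mu$ gives less noise and more bias. The agent combines these estimates, using large $\mu$ only in directions where it increased the precision. It explores those directions strongly, which controls the bias.

**Local Step.** Given $(A,\vartheta,V)$, the agent finds $b>0$ and $H\succeq0$ such that $W=V+bH$ and $w=\operatorname{tr}(W^{-1}H)$ satisfy
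$$dw\le b\le dw+\tfrac1T,\qquad \|W^{-1/2}(H-H_A(\vartheta,W))\|\le T^{-10},\qquad w_A(\vartheta,W)\le w+\tfrac1T.\tag{4}$$
Lemma 3 shows how to do this in polynomial time. For $\mu\ge0$ define
$$U_\mu=V+\mu I,\qquad H_\mu=U_\mu(W+\mu I)^{-1}H,\qquad K_\mu=U_\mu^{-1/2}H_\mu U_\mu^{-1/2},$$
$$B_\mu=b(W+\mu I)^{-1}H,\qquad D_\mu=U_\mu^{1/2}(W+\mu I)^{-1}W^{1/2}.$$
Lemma 4 gives $\|K_\mu\|_F\le d^{-1/2}$ and $\|D_\mu\|\le1$, so the steps below are well defined.

**Algorithm Operation.** Let $\mathcal M=\{\lambda,2\lambda,4\lambda,\dots,\bar\mu\}$ with $T\le\bar\mu<2T$, and let $m=|\mathcal M|=O(\log T)$. There are layers $k=1,\dots,\bar k$, with parameters
$$p_k=\frac{4^k}{(m+1)\sum_{i=1}^{\bar k}4^i},\qquad n_k=p_kT,\qquad \eta_k=\frac1{\sqrt{\ell n_k}},\qquad\beta_k=\eta_kn_k.$$
Here $\bar k$ is the largest integer for which $n_1\ge d^2\ell$, so that $d\le\beta_1\le3d$. If no such integer exists, then $2T=O(d\sqrt T\log T)$ and any actions suffice.

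**Algorithm 2.** Each layer stores a matrix $V$, initially $\lambda I$, and vectors $(\theta_\mu)_{\mu\in\mathcal M}$, initially zero. In each round:

1. The learner draws a task $(k,\mu)$, where $\mu\in\mathcal M\cup\{0\}$, with probability $p_k$. It also draws $g$ and a symmetric matrix $Z$ that is standard Gaussian for the Frobenius inner product. It sends these and its stored values to the agent.
2. The agent sets $\vartheta_0=0$. For $i=1,\dots,\bar k$, it runs the local step on $(A_t,\vartheta_{i-1},V)$ with the values of layer $i$, and forms
$$\vartheta_i=\theta_\lambda+\sum_{\nu\in\mathcal M,\ \nu>\lambda}B_\nu(\theta_\nu-\theta_{\nu/2}).\tag{5}$$
In the next two steps all quantities belong to layer $k$.
3. If $\mu=0$, the agent plays $x_{A_t}(\vartheta_{k-1})$ and returns $y=\mathrm{SQ}^{[-1,1]}\big(\sqrt d\,\|K_0\|_F\operatorname{sign}\langle Z,K_0\rangle\big)$. The learner sets
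$$\hat K=\sqrt{\pi/(2d)}\;yZ,\qquad V\leftarrow V^{1/2}e^{\eta_k\hat K}V^{1/2}.$$
4. If $\mu>0$, the agent draws a private standard Gaussian $g''$ and sets $g'=D_\mu^\top g+(I-D_\mu^\top D_\mu)^{1/2}g''$. It plays $x=x_{A_t}(\vartheta_{k-1}+W^{-1/2}g')$ and returns $y=\mathrm{SQ}^{[-10,10]}(r-\operatorname{clip}\langle x,\theta_\mu\rangle)$, where clip truncates to $[-9,9]$. The learner sets
$$\theta_\mu\leftarrow\theta_\mu+\eta_kU_\mu^{-1/2}gy .$$

**Theorem 2.** *Algorithm 2 uses one bit per agent and runs in time polynomial in $d$ and $T$. Under Assumption 1, for every $d\ge1$, every $T\ge2$ and every context sequence fixed in advance,*
$$\mathbb ER_T=O\big(d\sqrt T\log^{5/2}T\big).$$

**Proof outline.** The growth of $\log\det V$ bounds the average of $w$ by $d\ell/\beta_k$. In the norm $\|\cdot\|_{U_\mu}$, Step 4 contracts errors faster on average than Step 3 expands them. The Frobenius cap lets us control moments of order $d\log T$, and hence all directions at once. The surplus contraction bounds the bias of (5). The risk then obeys the recursion of Theorem 1 across layers, up to logarithms. See App. C. $\square$

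**Downlink Communication.** An agent receives $O(d^2\log T+d\log^2T)$ real numbers.

Using Theorem 1 for $T\ge d^{10}$ and Theorem 2 otherwise, together with (1), gives the following.

**Corollary 1.** *For i.i.d. contexts with unknown distribution and $T\ge d^2$, the minimax expected regret with one bit per agent lies between $d\sqrt T/8$ and $O(d\sqrt T\log^{5/2}(2d))$. For $T\ge d^{10}$ it is $\Theta(d\sqrt T)$.*

**Remark 1.** We do not know whether the factor $\log^{5/2}(2d)$ can be removed at intermediate horizons. Theorem 2 does not cover contexts that react to earlier messages or actions. We have not optimized the constants or the exponent $10$.

## Appendix A. Proofs and Remarks for Section II

**Remark (the lower bound).** We recall the hypercube argument for (1); see [21, Ch. 24]. Take $A=\{\pm d^{-1/2}\}^d$, rewards in $\{\pm1\}$, and $\theta_\star$ uniform on $\{\pm\frac14\sqrt{d/T}\}^d$. Mean rewards lie in $[-\frac14,\frac14]$, and flipping one coordinate of $\theta_\star$ changes them by $1/(2\sqrt T)$. The two histories therefore have relative entropy at most $4/15$. By Pinsker's inequality, each coordinate of each action has the wrong sign with probability at least $1/4$. Each wrong sign costs $1/(2\sqrt T)$, which gives (1).

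**Lemma 1.** *Fix $A,\vartheta,W$. Write $\rho=\rho_A(\vartheta)$, $w=w_A(\vartheta,W)$ and $\Psi(h)=\Gamma_A(W^{-1/2}h/2)$.*

*(a) The gap of $x_A(\vartheta)$ is at most $\rho$. The expected gap of $x_A(\vartheta+W^{-1/2}g)$ is at most $\rho+2w$.*

*(b) $\mathbb E\Psi(g)\le w+\rho/2$.*

*(c) If $\vartheta'=\theta_\star+W^{-1/2}(v+\xi)+z$ and $\|v\|\le1/24$, then*
$$\rho_A(\vartheta')\le\tfrac14\mathbb E\Psi(g)+\tfrac14\Psi(16\xi)+4\|z\|.$$

**Proof.** Let $x^\star=x_A(\theta_\star)$, $\Delta=\vartheta-\theta_\star$ and $G(u)=F_A(\theta_\star+u)-\langle x^\star,\theta_\star+u\rangle$. Then $G$ is convex and nonnegative, and $\Gamma_A(u)=G(u)+G(-u)$.

(a) Let $x=x_A(\vartheta+u)$ have gap $\gamma$. Optimality of $x$ gives $\gamma\le\langle x-x^\star,\Delta+u\rangle$. Also $G(2\Delta)\ge2\langle x-x^\star,\Delta\rangle-\gamma$. Hence $\gamma\le G(2\Delta)+2\langle x-x^\star,u\rangle$. Take $u=0$, or average over $u=W^{-1/2}g$.

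(b) We have $G(\Delta+u)\le G(\Delta)+\langle x-x^\star,u\rangle$. By symmetry of $u=W^{-1/2}g$ and convexity,
$$\mathbb E\Psi(g)=2\mathbb EG(u/2)\le\mathbb EG(\Delta+u)+G(-\Delta)\le w+\Gamma_A(\Delta)\le w+\rho/2 .$$

(c) Any $h$ with $\|h\|\le\sqrt{2/\pi}$ equals $\mathbb E[a\,g\operatorname{sign}\langle g,h\rangle]$ for some $a\in[0,1]$. So every even convex function $\phi$ satisfies
$$\phi(h)\le\mathbb E\phi(g)\qquad\text{for }\|h\|\le\sqrt{2/\pi}.\tag{6}$$
Now $\rho_A(\vartheta')\le\Psi(4v+4\xi)+4\|z\|\le\frac14\Psi(16v)+\frac14\Psi(16\xi)+4\|z\|$. Apply (6) with $h=16v$. $\square$

Call a random vector $\xi$ *$\sigma$-dominated* if $\mathbb E\phi(\xi)\le\mathbb E\phi(\sigma g)$ for every convex $\phi$.

**Lemma 2.** *(a) Let $(g_i,y_i)$ be adapted to $(\mathcal F_i)$, where $|y_i|\le R$ and $g_i$ is standard Gaussian and independent of $\mathcal F_{i-1}$. If the matrices $P_i$ are deterministic and $\sum_i\|P_i\|^2\le a^2$, then $\sum_iP_i(g_iy_i-\mathbb E[g_iy_i|\mathcal F_{i-1}])$ is $2Ra$-dominated.*

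*(b) If $\xi$ is $\sigma$-dominated, then $\|\xi\|\le\sigma\sqrt{d\ell}$ with probability at least $1-T^{-10}$.*

*(c) Suppose also that $16\sigma\le\ell^{-1/2}$, and that $\Psi$ is even, convex and Lipschitz with $\Psi(0)=0$. Then $\Psi(16\xi)\le\mathbb E\Psi(g)$ with probability at least $1-T^{-10}$.*

**Proof.** (a) Condition on $\mathcal F_{i-1}$ and drop the index. Let $(g',y')$ be an independent copy of $(g,y)$, and let $\epsilon$ be a uniform sign. For convex $\phi$,
$$\mathbb E\phi(gy-\mathbb Egy)\le\mathbb E\phi(\epsilon(gy-g'y'))\le\mathbb E\phi(2\epsilon gy)\le\mathbb E\phi(2Rg).$$
The last step holds because $t\mapsto\mathbb E_\epsilon\phi(2\epsilon tg)$ is even and convex. Use this to replace the summands by independent Gaussians, from last to first. The resulting covariance is at most $4R^2a^2I$, and Jensen's inequality finishes the proof.

(b) Apply Markov's inequality to $\mathbb Ee^{\|\xi\|^2/(4\sigma^2)}\le2^{d/2}$.

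(c) We may assume $\mathbb E\Psi(g)>0$. Let $\nu$ be the seminorm with unit ball $\{\Psi\le\mathbb E\Psi(g)\}$. Convexity gives $\nu\le1+\Psi/\mathbb E\Psi(g)$, so $\mathbb E\nu(g)\le2$. By (6), $\nu$ is $\sqrt{2\pi}$-Lipschitz. Domination and Gaussian concentration give $\mathbb Ee^{t\nu(\xi/\sigma)}\le e^{2t+\pi t^2}$ for $t\ge0$. Hence $\nu(\xi/\sigma)\le\sqrt\ell$, and so $\nu(16\xi)\le1$, with the stated probability. $\square$

## Appendix B. Proofs for Section III

### Proof of Theorem 1

Fix a phase and condition on its center. Put
$$K_j=\beta V_j^{-1/2}H(V_j)V_j^{-1/2},\qquad\delta=\sqrt{\lambda/(d\ell)},\qquad\varepsilon=\delta/(4J).$$
Note that $V_j\succeq\lambda I$, $\alpha_j\le1/(4d)$ and $\operatorname{tr}K_j=\beta w(V_j)$.

**Step 1: accuracy of the design.** Write $x=x_A(\vartheta+u)$ and $x_0=x_A(\vartheta)$. The quantized number is $\langle x-x_0,\vartheta+u\rangle$, which lies in $[0,\langle x-x_0,u\rangle]$. So the quantizer is well defined and $\mathbb Ey\le w(V_j)$. Since $gg^\top-I$ is orthogonal to affine functions of $g$, (2) gives $\mathbb E[\beta y(gg^\top-I)]=K_j$.

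The truncated summand $Y$ has norm at most $M=2\beta\lambda^{-1/2}(d\ell)^{3/2}$. Truncation changes its mean by at most $C\beta d^{3/2}e^{-d\ell/10}\le\varepsilon d$. Moreover,
$$\mathbb EY^2\preceq M\beta\,\mathbb E[y(gg^\top+I)]\preceq3M(\operatorname{tr}K_j)I.$$

We use the matrix Bernstein inequality [22]. It states that the average of $N$ i.i.d. symmetric matrices with $\|Y\|\le M$ and $\|\mathbb EY^2\|\le v$ is within $C(\sqrt{v\ell/N}+M\ell/N)$ of its mean, with probability at least $1-2de^{-\ell}$.

Our $N$ is at least a large constant times $M\ell/(d\varepsilon^2)$. Taking the positive part at most doubles the error, because $K_j\succeq0$. So with probability at least $1-JT^{-10}$,
$$\|\hat K_j-K_j\|\le\varepsilon(4d+\operatorname{tr}K_j)\quad\text{for all }j\le J.\tag{7}$$
Assume (7). As $d\varepsilon\le1/4$, taking traces gives $\alpha_j(4d+\operatorname{tr}K_j)\le4/3$. Therefore
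$$\alpha_j\beta w(V_j)\le\tfrac43,\qquad\alpha_j\|\hat K_j-K_j\|\le\tfrac43\varepsilon.\tag{8}$$

**Step 2: balance and cost.** For the moment let $\tau\le J+1$ be arbitrary, define $\pi_j$ accordingly, and put $\bar H=\sum_{j<\tau}\alpha_j\pi_jH(V_j)$. Unrolling the recursion gives
$$V_\tau=\lambda I+\sum_{j<\tau}\alpha_j\pi_jV_j^{1/2}\hat K_jV_j^{1/2},\qquad V_\tau\succeq\tfrac34\pi_jV_j.\tag{9}$$
By (8) and (9),
$$\big\|V_\tau^{-1/2}(\lambda I+\beta\bar H)V_\tau^{-1/2}-I\big\|\le\tfrac43\sum_{j<\tau}\alpha_j\|\hat K_j-K_j\|\le\delta.\tag{10}$$
We have $\|H(V_j)\|\le\|V_j\|^{1/2}$ by (2), and $\sum_j\alpha_j\pi_j\le1$. Induction on $\tau$ using (10) now gives $\|V_\tau\|\le2(\lambda+3\beta^2)\le9\beta^2$.

Next, with $a=d\alpha_j\le1/4$,
$$\frac{\det V_{j+1}}{\det V_j}\ge(1-\alpha_j)^d(1+\alpha_j\operatorname{tr}\hat K_j)\ge2(1-a)(1-2a)\ge2e^{-4a}.$$
Hence $\sum_{j\le J}(\log2-4d\alpha_j)\le d\log(9\beta^2/\lambda)\le J/10$, which implies $\sum_{j\le J}\alpha_j>J/(8d)$.

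The maximum in the selection step is thus positive. For the selected $\tau$ it follows that $\sum_{j<i\le\tau}\alpha_i\ge(\tau-j)/(8d)$ for all $0\le j<\tau$. In particular $\alpha_\tau\ge1/(8d)$ and $\pi_j\le e^{1/4-(\tau-j)/(8d)}$, so $\sum_j\sqrt{\pi_j}\le20d$. With (8),
$$w(V)\le\frac{11d}\beta,\qquad\sum_jq_j\le5,\qquad\sum_jq_jw(V_j)\le\frac{27d}\beta.\tag{11}$$

**Step 3: estimation.** By (3), iteration $i$ satisfies
$$\theta^+-\theta_\star=\big(I-V^{-1}(\lambda I+\beta\bar H)\big)(\theta-\theta_\star)-\lambda V^{-1}\theta_\star+V^{-1/2}\xi_i .$$
Here $\xi_i$ has the form in Lemma 2(a), with $R=2$. A round of type $j$ has coefficient $\beta\alpha_j\pi_jV^{-1/2}V_j^{1/2}/\lceil q_js4^i\rceil$. By (9) and (11), the squared norms of these coefficients sum to at most $7\beta^2/(s4^i)$. Given the past, $\xi_i$ is therefore $2^{k-i}\sigma$-dominated, where $\sigma=12/\sqrt s\le1/16$.

Call the phase *successful* if (7) holds and $\|\xi_i\|\le2^{k-i}\sigma\sqrt{d\ell}$ for all $i<k$. This is decided before the last iteration. By Step 1 and Lemma 2(b), all phases are successful with probability at least $1-T^{-2}$.

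Let $e_i=\|\theta-\theta_\star\|_V$ before iteration $i$, so $e_0\le3\beta$. Projection does not increase this distance. In a successful phase, (10) gives, for $i<k$,
$$e_{i+1}\le\delta e_i+\sqrt\lambda+2^{k-i}\sigma\sqrt{d\ell}.$$
By induction, $e_i\le2^{k-i}\sqrt{d\ell}$. The new center is consequently
$$\theta_\star+V^{-1/2}(v+\xi_k),\qquad\|v\|\le\delta\sqrt{d\ell}+\sqrt\lambda\le1/24.\tag{12}$$

**Step 4: regret.** Let $\rho_k$ be the risk, averaged over $A$, of the center entering phase $k$. Let $\mathcal E_k$ be the event that all earlier phases are successful. Average Lemma 1(b,c) over $A$, and use (11), (12) and the domination of $\xi_k$. This gives
$$\mathbb E[\rho_{k+1}\mathbf 1_{\mathcal E_{k+1}}]\le\tfrac14\mathbb E[\rho_k\mathbf 1_{\mathcal E_k}]+\frac{11d}{2^{k+1}},\qquad\text{so}\qquad\mathbb E[\rho_k\mathbf 1_{\mathcal E_k}]\le\frac{22d}{2^k}.\tag{13}$$

By Lemma 1(a) and (11), the conditional expected gaps in a successful phase sum to at most
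$$JN\rho_k+\tfrac43s\beta^2\big(5\rho_k+54d/\beta\big)+2J(k+1).$$
The last term pays for rounding up the numbers of rounds. Stopping at time $T$ can only reduce this sum.

The rounds after the last phase contribute at most $T\rho_{k^*}$, where $k^*$ is the first index with $s4^{k^*}>T$. There are at most $\ell$ phases, and failures contribute at most $2T\cdot T^{-2}$. Summing with (13) gives
$$\mathbb ER_T=O\big(d\sqrt{sT}+d^{5.5}\ell^{7.5}\big),$$
which proves (a).

For (b), we have $16\sigma\le\ell^{-1/2}$. Apply Lemma 2(c) in each phase to the average of $\Psi$ over $A$. With probability at least $1-2T^{-2}$, all phases are successful and (13) holds without expectations. The same sum then bounds the total of the conditional expected gaps. The Azuma–Hoeffding inequality adds $O(\sqrt{T\log T})$ with probability at least $1-T^{-2}$. $\square$

## Appendix C. Proofs for Section IV

### A. The Local Step

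**Lemma 3.** *For every $A$, $\vartheta$ and $V\succ0$, (4) has a solution. If $T^{-6}I\preceq V\preceq T^6I$, one can be found in polynomial time with probability at least $1-T^{-4}$.*

**Proof.** For $b>0$ and $L\succ0$, let
$$\mathcal J_b(L)=b\,\mathbb EF_A(\vartheta+Lg)+\tfrac12\operatorname{tr}(LVL)-\log\det L.$$
In Frobenius norm, the expectation is convex and $1$-Lipschitz, and $\mathcal J_b$ is $\lambda_{\min}(V)$-strongly convex. So $\mathcal J_b$ has a unique minimizer $L_b$, and $\|L_b-L_{b'}\|_F\le|b-b'|/\lambda_{\min}(V)$.

The derivative of the expectation with respect to the covariance $L^2$ is $\frac12H_A(\vartheta,L^{-2})$. Hence $W_b=L_b^{-2}$ satisfies
$$W_b=V+bH_A(\vartheta,W_b).$$
In particular $b\,w_A(\vartheta,W_b)\le d$. The continuous function $b-d\,w_A(\vartheta,W_b)$ is at most $1/(2T)$ at $b=1/(2T)$ and at least $3d/2$ at $b=2d$. It therefore equals $1/(2T)$ somewhere in between, which solves (4).

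Now assume the bounds on $V$. By (2), $\|W_b\|\le\|V\|+2d\|W_b\|^{1/2}$, so $T^{-4}I\preceq L_b\preceq T^3I$. On this set of matrices, the symmetric part of $b\,x_A(\vartheta+Lg)g^\top+VL-L^{-1}$ is an unbiased subgradient with polynomially bounded second moment.

On a domain of diameter $D$ with second moments at most $G^2$, averaged projected stochastic subgradient descent has expected suboptimality $O(DG/\sqrt n)$ after $n$ steps [23]. By strong convexity and Markov's inequality, we can thus approximate $L_b$ in polynomial time, with any prescribed inverse-polynomial error and failure probability.

Do this on an inverse-polynomial grid of $b\in[1/(2T),2d]$, and set $H=(L^{-2}-V)_+/b$ for each output $L$. The matrix operations involved have polynomial Lipschitz constants on these ranges. So does $W\mapsto H_A(\vartheta,W)$, as one sees by differentiating the Gaussian density and using $\|x\|\le1$. For sufficiently fine accuracy, the last two conditions of (4) hold at every grid point, and the first holds at some grid point. The agent can check the first condition directly. $\square$

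**Lemma 4.** *Assume (4).*

*(a) For $\mu\ge0$, we have $0\preceq H_0\preceq H_\mu$, $\|K_\mu\|_F\le d^{-1/2}$ and $\|D_\mu\|\le1$. Also $\operatorname{tr}K_0=w$ and $D_\mu W^{-1/2}H=U_\mu^{-1/2}H_\mu$.*

*(b) The vector (5) equals $\sum_{\mu\in\mathcal M}Q_\mu\theta_\mu$, where $\sum_\mu Q_\mu=I$ and*
$$\mu\|Q_\mu v\|^2\le b\|v\|^2_{H_\mu}\le\|v\|_{U_\mu}^2\quad(\mu>\lambda),\qquad\|W^{1/2}Q_\mu U_\mu^{-1/2}\|\le\sqrt2\quad(\mu<\bar\mu).$$

**Proof.** (a) The matrix $H_\mu=H-bH(W+\mu I)^{-1}H$ is symmetric and nondecreasing in $\mu$. With $S=bU_\mu^{-1/2}HU_\mu^{-1/2}$, we have $bK_\mu=(I+S)^{-1}S$, so $0\preceq bK_\mu\preceq I$. Further, $\operatorname{tr}K_\mu=\operatorname{tr}((W+\mu I)^{-1}H)\le w$, with equality at $\mu=0$. Hence $\|K_\mu\|_F^2\le w/b\le1/d$.

The bound on $D_\mu$ follows from $U_\mu,W\preceq W+\mu I$. The last identity follows from the definitions.

(b) The coefficients are $Q_\lambda=I-B_{2\lambda}$, $Q_{\bar\mu}=B_{\bar\mu}$, and otherwise
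$$Q_\mu=B_\mu-B_{2\mu}=\mu(W+2\mu I)^{-1}B_\mu.$$
Since $U_\mu^{1/2}B_\mu U_\mu^{-1/2}=bK_\mu$,
$$\mu\|B_\mu v\|^2\le\|B_\mu v\|_{U_\mu}^2\le b\|v\|_{H_\mu}^2\le\|v\|^2_{U_\mu}.$$
This gives the first bound. Combined with $\|\sqrt\mu\,W^{1/2}(W+2\mu I)^{-1}\|\le1$, it gives the second bound for $\lambda<\mu<\bar\mu$. Finally, $W^{1/2}Q_\lambda=D_{2\lambda}^\top U_{2\lambda}^{1/2}$ and $U_{2\lambda}\preceq2U_\lambda$. $\square$

### B. Proof of Theorem 2

We first analyze the algorithm in which any local step that fails, or has $V$ outside the range of Lemma 3, is replaced by an exact solution of (4). Step 5 removes this idealization.

Rewards affect the algorithm only through bits, and the conditional law of each bit depends only on the mean reward. We may therefore generate every bit from its conditional mean and a fresh uniform variable. The process is then a function of independent tasks and independent random seeds.

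Fix a layer $k$ and omit its index. Thus $pT=n$, $n\eta^2=1/\ell$, $p\eta T=\beta$ and $\eta\le1/(d\ell)$. A subscript $t$ denotes the value in round $t$, before the update.

**Step 1: cost of exploration.** In a round with task $(k,0)$ we have $\mathbb E\hat K=K_0$, because $\|K\|_F\,\mathbb E[Z\operatorname{sign}\langle Z,K\rangle]=\sqrt{2/\pi}\,K$. Since $\mathbb E\|Z\|\le C\sqrt d$, Gaussian concentration gives $\mathbb Ee^{c\|\hat K\|^2}\le2$. Consequently
$$\mathbb Ee^{\pm\eta\hat K}\preceq I\pm\eta K_0+C\eta^2I .$$

For a unit vector $v$, Lemma 4(a), (2) and (4) give $\|v\|_{H_0}^2\le2\|v\|_V\le(\beta^2+\|v\|_V^2)/\beta$. So each round multiplies the expectation of $\beta^2+\|v\|_V^2$ by at most $1+p\eta/\beta+Cp\eta^2$. It multiplies that of $\operatorname{tr}V^{-1}$ by at most $1+Cp\eta^2$. Hence
$$\mathbb E\operatorname{tr}V_t\le6dT,\qquad\mathbb E\operatorname{tr}V_t^{-1}\le2d/\lambda.\tag{14}$$
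Each update adds exactly $\eta\operatorname{tr}\hat K$ to $\log\det V$. By Jensen's inequality,
$$\bar w:=\frac1T\sum_t\mathbb Ew_t=\frac1\beta\,\mathbb E\log\frac{\det V_{T+1}}{\det V_1}\le\frac{d\ell}\beta.\tag{15}$$

**Step 2: stability.** Fix $\mu\in\mathcal M$ and write $U_t=V_t+\mu I$. Let $\Phi_{t,j}$ be the linear map $v_j\mapsto v_t$ defined by
$$v_{t+1}=v_t-\mathbf 1\{\text{task }t\text{ is }(k,\mu)\}\,\eta U_t^{-1}H_{\mu,t}v_t .$$
Take $v_j\neq0$ determined before round $j$. Put $Y_t=\|v_t\|^2_{U_t}$ and $\kappa_t=\|v_t\|^2_{H_{\mu,t}}/Y_t\le d^{-1/2}$. Only two tasks change $Y_t$, and each has probability $p$.

Under task $(k,\mu)$,
$$Y_{t+1}=\|(I-\eta K_\mu)U_t^{1/2}v_t\|^2\le(1-\tfrac32\eta\kappa_t)Y_t.$$

Under task $(k,0)$, the ratio $Y_{t+1}/Y_t$ is a weighted average of $e^{\eta a}$, where $a$ ranges over $0$ and the eigenvalues of $\hat K$. Hoeffding's lemma gives
$$Y_{t+1}/Y_t\le\exp\big(\eta X+\eta^2\|\hat K\|^2/2\big),\qquad X=v_t^\top V_t^{1/2}\hat KV_t^{1/2}v_t/Y_t .$$
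Here $\mathbb EX=\|v_t\|^2_{H_{0,t}}/Y_t\le\kappa_t$. Also $|X|$ is at most $\sqrt{\pi/(2d)}$ times the absolute value of a standard normal variable.

Let $1\le q\le d\ell$, so that $q\eta\le1$ and $q\eta^2\le1/\ell$. Raise both bounds to the power $q$, and use $e^a\le1+a+a^2e^{|a|}$ and the Cauchy–Schwarz inequality. Conditionally on the past and the current local steps,
$$\mathbb E\,Y_{t+1}^q\le Y_t^q\Big(1-\tfrac12pq\eta\kappa_t+Cpq\eta^2(1+q/d)\Big).\tag{16}$$

We use (16) twice. First take $q=1$ and the trajectory $a_t=-\Phi_{t,1}\theta_\star$. Then $Y_1\le2\mu$ and $\mathbb EY_t\le2Y_1$. Summing (16) over $t$ gives
$$\frac1T\sum_t\mathbb E\|a_t\|^2_{H_{\mu,t}}\le\frac{8\mu}\beta.\tag{17}$$

Next take $q=30d\log T$ and $v_j=U_j^{-1/2}z$ for a fixed unit vector $z$. Then $\mathbb EY_t^q\le\exp(Cq(1+q/d)/\ell)\le2^q$, so $\Pr(Y_t>4)\le2^{-q}$. Take a union bound over $j,t,\mu$ and a $\frac12$-net of the sphere with at most $5^d$ points. Together with a Chernoff bound, this shows that with probability at least $1-T^{-9}$,
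$$\|U_t^{1/2}\Phi_{t,j}U_j^{-1/2}\|\le4\ \text{ for all }j\le t\text{ and }\mu,\quad\text{and each task }(k,\mu)\text{ occurs at most }2n\text{ times}.\tag{18}$$

**Step 3: error of each $\theta_\mu$.** Let $\mathcal G$ be generated by the following, over the entire horizon:

- all tasks and the seeds of all local steps;
- the remaining seeds of rounds whose task is $(k,0)$ or belongs to a layer below $k$.

The contexts are fixed, and the vectors $\theta_\mu$ of layer $k$ affect neither lower layers nor the matrices of layer $k$. So all centers $\vartheta_{k-1,t}$, all matrices of layer $k$, and the event (18) are $\mathcal G$-measurable. The unrevealed seeds remain independent given $\mathcal G$. Condition on $\mathcal G$ and assume (18).

In a round with task $(k,\mu)$, the vector $g'$ is standard Gaussian and $\mathbb E[g|g']=D_\mu g'$. Thus $\mathbb E[gx^\top]=D_\mu W^{-1/2}H_{A_t}(\vartheta_{k-1},W)$. By (4) and Lemma 4(a),
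$$\mathbb E[g_ty_t\mid\mathcal G,\text{past}]=U_t^{-1/2}H_{\mu,t}(\theta_\star-\theta_{\mu,t})+c_t,$$
where
$$\|c_t\|\le T^{-10}\|\theta_{\mu,t}-\theta_\star\|+\big(\mathbb E_x(|\langle x,\theta_{\mu,t}\rangle|-9)_+^2\big)^{1/2}.$$
The law of $x$ in the last expectation is $\mathcal G$-measurable.

Let $\omega_t$ be $g_ty_t$ minus its conditional mean. Unrolling the update gives $\theta_{\mu,t}-\theta_\star=a_t+\zeta_t+e_t$, where
$$\zeta_t=\eta\sum_j\Phi_{t,j+1}U_j^{-1/2}\omega_j,\qquad e_t=\eta\sum_j\Phi_{t,j+1}U_j^{-1/2}c_j .$$
The sums run over rounds $j<t$ with task $(k,\mu)$, in which $U_{j+1}=U_j$. By (18) and Lemma 2(a),
$$\|a_t\|_{U_t}\le6\sqrt\mu,\qquad U_t^{1/2}\zeta_t\text{ is }\sigma\text{-dominated with }\sigma=120/\sqrt\ell.\tag{19}$$

It remains to bound $e_t$. Since $\|a_t\|\le6$, whenever $\|e_t\|\le1$ we have
$$\|c_t\|\le\chi_t:=T^{-10}(7+\|\zeta_t\|)+\big(\mathbb E_x(|\langle x,\zeta_t\rangle|-1)_+^2\big)^{1/2}.$$
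The vector $\zeta_t$ is $(\sigma/\sqrt\lambda)$-dominated, and $\chi_t$ is a convex function of it. For $C_0$ large, Gaussian tails give $\mathbb E[\chi_t|\mathcal G]\le T^{-9}$. Hence $\sum_t\chi_t\le T^{-2}$ with probability at least $1-T^{-6}$. On that event, induction on $t$ using (18) gives
$$\|e_t\|_{U_t}\le4\eta T^{-2}\le\sqrt\lambda\,T^{-2}\quad\text{for all }t.\tag{20}$$

**Step 4: risk of the combined estimate.** Let $\mathcal E_k$ be the event that (18) and (20) hold for all $\mu$ in layers $1,\dots,k$. Then $\Pr(\mathcal E_k)\ge1-T^{-5}$, and $\mathcal E_{k-1}$ is $\mathcal G$-measurable.

Fix $t$, and index the three error terms by $\mu$. Then $\vartheta_{k,t}-\theta_\star=W^{-1/2}(v+\xi)+z$, where
$$v=W^{1/2}Q_\lambda(a_\lambda+e_\lambda),\qquad\xi=\sum_{\mu<\bar\mu}W^{1/2}Q_\mu\zeta_\mu,\qquad z=Q_{\bar\mu}\zeta_{\bar\mu}+\sum_{\mu>\lambda}Q_\mu(a_\mu+e_\mu).$$
We bound each part using Lemma 4(b).

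- On $\mathcal E_k$, (19) and (20) give $\|v\|\le7\sqrt{2\lambda}\le1/24$.
- Given $\mathcal G$ and (18), apply Lemma 2(a) to the rounds of all scales together. It shows that $\xi$ is $\sqrt{2m}\,\sigma$-dominated, and $\sqrt{2m}\,\sigma\le1/16$ for $C_0$ large.
- On $\mathcal E_k$, the terms $Q_{\bar\mu}\zeta_{\bar\mu}$ and $Q_\mu e_\mu$ contribute at most $\sqrt{d/T}+mT^{-2}$ to the expectation of $\|z\|$.
- For each $\mu>\lambda$, the Cauchy–Schwarz inequality with (4), (15) and (17) gives
$$\frac1T\sum_t\mathbb E\|Q_{\mu,t}a_{\mu,t}\|\le\frac1T\sum_t\mathbb E\sqrt{b_t\|a_{\mu,t}\|^2_{H_{\mu,t}}/\mu}\le\sqrt{\Big(d\bar w+\frac1T\Big)\frac8\beta}\le\frac{4d\sqrt\ell}\beta .$$

Define $\bar\rho_k=\frac1T\sum_t\mathbb E[\rho_{A_t}(\vartheta_{k,t})\mathbf 1_{\mathcal E_k}]$, and apply Lemma 1(c) on $\mathcal E_k$. In the two nonnegative terms involving $\Psi$, enlarge $\mathcal E_k$ to the intersection of $\mathcal E_{k-1}$ and (18). This event is $\mathcal G$-measurable, so the domination of $\xi$ applies. Lemma 1(b) and (4) then give
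$$\bar\rho_k\le\tfrac14\bar\rho_{k-1}+\tfrac12\Big(\bar w_k+\frac1T\Big)+\frac{Cmd\sqrt\ell}{\beta_k}\le\tfrac14\bar\rho_{k-1}+\frac{Cd\ell^{3/2}}{\beta_k}.$$
We have $\bar\rho_0\le4$, $\beta_1\le3d$ and $\beta_{k+1}=2\beta_k$. By induction, $\bar\rho_{k-1}\le Cd\ell^{3/2}/\beta_k$ for every layer $k$.

**Step 5: regret.** The task in a round is independent of the stored values and of the local steps in that round. By Lemma 1(a), (4) and (15),
$$\mathbb ER_T\le1+\sum_k(m+1)n_k\Big(\bar\rho_{k-1}+2\bar w_k+\frac2T\Big)\le Cmd\ell^2\sum_k\sqrt{n_k}\le Cd\ell^2\sqrt{mT}.$$
This is $O(d\sqrt T\log^{5/2}T)$.

Finally, by (14) and Markov's inequality, all matrices $V$ stay in the range of Lemma 3 with probability at least $1-T^{-2}$. There are at most $T\ell$ local steps. Let the actual agents run the procedure of Lemma 3 for its polynomial time budget, using $b=1/T$ and $H=0$ if it returns nothing. This algorithm agrees with the idealized one with probability at least $1-2T^{-2}$, so its expected regret is larger by at most $4/T$. $\square$
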